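# A Sharp Lower Bound for the Forecast Error of CVA Subspace Estimates for Over-Differenced Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canonical variate analysis (CVA) estimates a state space model from the canonical correlations between $f$ future and $p$ past observations. Bauer (2025) showed that its impulse response estimates remain consistent for over-differenced data. Forecasts use the inverse of the estimated transfer function and are not covered by that result.

We determine how accurate these forecasts can be made. We consider Gaussian processes of known order with simple zeros at frequency zero, and non-random horizons with $f\le p$, $p\to\infty$ and $p\log T/T\to0$, where $T$ is the sample size. For fixed $f$, the excess one-step mean squared error is at least of order $T^{-1/2}$ in probability. If an explicit constant $\beta$ of the system is positive, it is at least of order $T^{-2/3}$ for all such $f$ and $p$, compared with $T^{-1}$ for strictly minimum-phase systems. Both exponents are sharp, and the second bound fails whenever $\beta=0$.

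For $p=o(T^{2/3})$ we also derive a stochastic expansion of the estimated zeros. It shows that the estimated system starts to violate the minimum-phase condition when $p$ reaches the order $\sqrt{fT}$.

*Keywords:* over-differencing, subspace algorithms, forecasting, lower bounds

## 1. Introduction

Canonical variate analysis (Larimore, 1983) is a subspace algorithm. With one singular value decomposition and a few regressions it fits the innovation form

$$y_t=Cx_t+\varepsilon_t,\qquad x_{t+1}=Ax_t+B\varepsilon_t \tag{1}$$

to observations $y_1,\dots,y_T\in\mathbb R^s$. The state has dimension $n$, and the transfer function is $k(z)=I_s+zC(I_n-zA)^{-1}B$. To forecast, one runs the inverse system $x_{t+1}=\underline Ax_t+By_t$, where $\underline A=A-BC$. We call the eigenvalues of $\underline A$ the zeros of the system. The system is minimum-phase if no zero lies outside the unit circle, and strictly minimum-phase if all zeros lie inside.

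For stable and strictly minimum-phase systems, CVA is $\sqrt T$-consistent (Bauer, Deistler and Scherrer, 1999). With suitably growing horizons it is asymptotically equivalent to Gaussian maximum likelihood (Bauer, 2005). The forecast then depends smoothly on the parameters, and its mean squared error exceeds the optimum by $O_P(1/T)$. The finite sample bounds of Tsiamis and Pappas (2019) and He et al. (2025) also require the strict minimum-phase property.

Differencing a stationary or cointegrated series produces zeros at one. The cost of doing so was studied by Plosser and Schwert (1977) and Harvey (1981). In scalar moving averages, likelihood methods locate such a zero at rate $1/T$ (Sargan and Bhargava, 1983; Davis and Song, 2011).

The closest work on CVA is Bauer (2025), which builds on the autoregressive approximations of Poskitt (2007). It proves consistency of the impulse response estimates for fixed $f$ and $p=o(T^\delta)$, $\delta<1/5$. It also exhibits a bias of order $1/p$ in an example and recommends working with undifferenced data. This leaves open whether the harm is due to the restricted horizons and can be removed by better tuning.

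We answer this question for the forecasts, under Gaussian noise and for horizons $n\le f\le p$ with $p\to\infty$ and $p\log T/T\to0$. Let $c$ be the number of zeros at one, and let $\beta\ge0$ be the constant defined in (3) below. In probability, the following holds.

| Horizons | Excess forecast error |
|---|---|
| $f$ fixed, $p=o(T^{1/2})$, which includes the range of Bauer (2025) | $\sim c/(2p)$ |
| $f$ fixed, any $p$ | at least of order $T^{-1/2}$ |
| any $f\le p$, provided $\beta>0$ | at least of order $T^{-2/3}$ |
| $f=p=o(T^{3/4})$ | $\sim c/(2p)+\beta(sp/T)^2$ |

Two biases produce the exponent $2/3$. Truncating the past moves the unit zeros by $1/p$, and this error enters the loss linearly. Estimating the state from $sp$ regressors biases $\hat B$ by a multiple of $sp/T$, which persists as $f\to\infty$ and enters quadratically. The second effect is of the kind known from regressions with many instruments (Nagar, 1959; Bekker, 1994).

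## 2. Canonical variate analysis

For integers $f,p\ge n$ let $Y_t^+=(y_t',\dots,y_{t+f-1}')'$ and $Y_t^-=(y_{t-1}',\dots,y_{t-p}')'$. We take all sample moments over the time points at which both vectors are observed:

$$\langle a_t,b_t\rangle=\frac1{T_*}\sum_{t=p+1}^{T-f+1}a_tb_t',\qquad T_*=T-f-p+1 .$$

The algorithm has three steps.

1. Let $\hat x_t=\hat{\mathcal K}Y_t^-$ be a basis of the $n$ leading sample canonical variates of $Y_t^-$ with respect to $Y_t^+$. This is reduced rank regression with the weight $\langle Y_t^+,Y_t^+\rangle^{-1/2}$.
2. Regress $y_t$ on $\hat x_t$ to obtain $\hat C$, residuals $\hat\varepsilon_t$ and $\hat\Omega=\langle\hat\varepsilon_t,\hat\varepsilon_t\rangle$.
3. Regress $\hat x_{t+1}$ on $\hat x_t$ and $\hat\varepsilon_t$ to obtain $\hat A$ and $\hat B$.

Thus $\hat{\underline A}=\hat A-\hat B\hat C$ and $\hat B$ are the coefficients in the regression of $\hat x_{t+1}$ on $\hat x_t$ and $y_t$. We write $\hat k$ for the estimated transfer function.

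The estimate need not be minimum-phase, and then its inverse system explodes. To keep the lower bounds from being trivial in this case, we always use the optimal predictor of the fitted model. If $\hat A$ is stable and $\hat\Omega>0$, there is a unique factorization

$$\hat k\hat\Omega\hat k^*=\hat k_+\hat\Omega_+\hat k_+^*\quad\text{on }|z|=1$$

in which $\hat k_+$ is rational and stable, $\hat k_+(0)=I_s$, and $\det\hat k_+(z)\ne0$ for $|z|<1$ (Hannan and Deistler, 1988, Chapter 1). For a minimum-phase estimate, $\hat k_+=\hat k$.

Applied to an independent copy of the process, the fitted predictor has the error $\hat k_+(L)^{-1}k(L)\varepsilon_t$, where $L$ is the backward shift. With $\Omega=\mathbb E\varepsilon_t\varepsilon_t'$, its standardized excess mean squared error is

$$\mathcal L_T=\big\|\Omega^{-1/2}(\hat k_+^{-1}k-I_s)\Omega^{1/2}\big\|_2^2,\qquad \|G\|_2^2=\frac1{2\pi}\int_{-\pi}^{\pi}\|G(e^{i\omega})\|_F^2\,d\omega. \tag{2}$$

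We set $\mathcal L_T=\infty$ if $\hat A$ is not stable or $\hat\Omega$ is singular. Under our assumptions the probability of this event tends to zero.

**Example 1.** Let $y_t=\varepsilon_t-\varepsilon_{t-1}$ be scalar and suppose that $\hat k(z)=1-\lambda z$ with $\lambda>0$. Then $\mathcal L_T=|1-\lambda|/(1+\lambda)$. An error in a unit zero therefore costs its absolute value, whereas parameter errors usually cost their square. ∎

## 3. Bias of the estimates

**Assumption 1.** The process $(y_t)$ is the stationary solution of a minimal and stable system (1) of known order $n$. The $\varepsilon_t$ are independent $N(0,\Omega)$ with $\Omega>0$. The matrix $\underline A$ has the semisimple eigenvalue $1$ with multiplicity $c\ge1$, and its other eigenvalues lie inside the unit circle.

This covers the Gaussian case of Assumption 1 in Bauer (2025). There $k^{-1}$ has a simple pole at $z=1$ with a residue of rank $c$, and no other pole in the closed unit disc.

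**Assumption 2.** The integers $f=f(T)$ and $p=p(T)$ are non-random and satisfy $n\le f\le p$, $p\to\infty$ and $p\log T/T\to0$.

The loss and the estimated zeros are invariant under nonsingular transformations of $y_t$. We may therefore assume $\Omega=I_s$ and choose the state basis such that

$$\underline A=\operatorname{diag}(I_c,\underline A_2),\qquad C=(C_1,C_2),\qquad C_1'C_1=I_c .$$

Put $J=(I_c,0)'\in\mathbb R^{n\times c}$ and $\Pi=\mathbb Ex_tx_t'$, and define

$$V=\sum_{j\ge0}(\underline A_2')^jC_2'C_2\underline A_2^j,\qquad \bar B=\underline A_2V^{-1}C_2',\qquad \beta=\operatorname{tr}(\bar B'V\bar B). \tag{3}$$

Minimality gives $\Pi>0$ and $V>0$. If $n=c$, the second blocks are empty and $\beta=0$. If $n>c$ and $\underline A$ is nonsingular, then $\beta>0$.

The future horizon enters through

$$W_f=\sum_{j=0}^{f-1}(\underline A')^jC'C\underline A^j,\qquad v_t=W_f^{-1}\sum_{j=0}^{f-1}(\underline A')^jC'\varepsilon_{t+j}.$$

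Here $v_t$ is the error of the generalized least squares estimate of $x_t$ from $Y_t^+$. Its first two autocovariances are $R_0=W_f^{-1}$ and

$$R_1=\mathbb Ev_{t+1}v_t'=W_f^{-1}W_{f-1}\underline AW_f^{-1}=\underline AR_0-W_f^{-1}(\underline A')^{f-1}C'C\underline A^fW_f^{-1}.$$

The upper left block of $W_f$ is $fI_c$, and the other blocks converge geometrically. Block inversion therefore gives, as $f\to\infty$,

$$\begin{gathered}W_f^{-1}\to\operatorname{diag}(0,V^{-1}),\qquad R_1-\underline AR_0=O(f^{-2}),\qquad R_1C'\to(0,\bar B')',\\ fJ'W_f^{-1}=\big(I_c,\,-C_1'C_2(I-\underline A_2)^{-1}V^{-1}\big)+O(1/f).\end{gathered}\tag{4}$$

The rows belonging to the unit zeros are needed to higher precision than the others. Let

$$\alpha=\frac{sp}T,\qquad\eta=\sqrt{\frac pT},\qquad r=\eta^3+\frac{\eta}{\sqrt T},\qquad D=\operatorname{diag}(\sqrt f\,I_c,I_{n-c}).$$

For matrices with $n$ rows, $\simeq$ denotes equality up to $D^{-1}O_P(r)+o_P(1/p)$. The lemmas and theorems below are proved in the Appendix.

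**Lemma 1.** *Under Assumptions 1 and 2, the basis of $\hat x_t$ can be chosen such that*

$$\hat\Omega=I_s+o_P(1),\qquad \hat C=C+O_P(T^{-1/2}+r)+o_P(1/p),$$

$$\hat B=B+\Theta_2,\qquad\hat{\underline A}=\underline A+\Theta_1-\Theta_2C .$$

*Here, with $X=\langle v_{t+1},x_{t+1}\rangle\Pi^{-1}$,*

$$\begin{aligned}\Theta_1&\simeq\alpha(R_1-\underline AR_0)\Pi^{-1}+\langle v_{t+1},x_t\rangle\Pi^{-1}-XA,\\ \Theta_2&\simeq p^{-1}JC_1'-\alpha R_1C'+\langle v_{t+1},\varepsilon_t\rangle-XB .\end{aligned}$$

*The sample moments on the right are $D^{-1}O_P(T^{-1/2})$.*

By (4), the term $-\alpha R_1C'$ remains of order $p/T$ as $f\to\infty$ exactly when $\beta>0$.

Let $\hat\lambda_1,\dots,\hat\lambda_c$ be the $c$ eigenvalues of $\hat{\underline A}$ closest to one, and put

$$\Lambda_f=fJ'\big\{(R_1-\underline AR_0)\Pi^{-1}+R_1C'C\big\}J .$$

By (4), $\Lambda_f\to I_c-C_1'C_2(I-\underline A_2)^{-1}V^{-1}C_2'C_1$ as $f\to\infty$.

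**Theorem 1.** *Let Assumptions 1 and 2 hold with $p=o(T^{2/3})$, and let $f$ be constant or tend to infinity. With probability tending to one, $\hat\lambda_1,\dots,\hat\lambda_c$ are the eigenvalues of a matrix*

$$\Big(1-\frac1p\Big)I_c+\frac{sp}{fT}\Lambda_f+\frac{Z_T}{\sqrt{fT}}+o_P\Big(\frac1p+\frac1{\sqrt{fT}}\Big).$$

*Here $Z_T$ converges in distribution to a centred Gaussian matrix $Z$ with $\operatorname{Var}(\operatorname{tr}Z)>0$. If $f\to\infty$, the entries of $Z$ are independent standard normal.*

**Corollary 1.** *In the setting of Theorem 1, let $p/\sqrt{fT}\to\tau\in[0,\infty]$ and $\Lambda=\lim_T\Lambda_{f(T)}$.*

1. *If $\tau=0$, the estimate is strictly minimum-phase with probability tending to one.*
2. *If $0<\tau<\infty$, the points $p(\hat\lambda_j-1)$ converge in distribution to the eigenvalues of $-I_c+\tau Z+s\tau^2\Lambda$. The probability that the estimate is not minimum-phase has a positive lower limit.*
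3. *If $\tau=\infty$ and $\Lambda$ has an eigenvalue with positive real part, that probability tends to one. The condition on $\Lambda$ holds, for instance, if $n=c$ and $f\to\infty$.*

The corollary follows by subtracting $I_c$ from the matrix in Theorem 1 and multiplying by $p$ in the first two cases and by $fT/(sp)$ in the third. In the second case the limit has a positive trace with positive probability.

**Example 1 (continuation).** Here $C=\Pi=1$, $\Lambda_f=1-2/f$, and $Z$ is standard normal for every $f$. For fixed $f$ and $p\sim\tau\sqrt{fT}$, the probability of an explosive inverse system tends to $\Phi\big((1-2/f)\tau-1/\tau\big)$, where $\Phi$ is the standard normal distribution function. For fixed $f\ge3$ and $T^{1/2}\ll p\ll T^{2/3}$, it tends to one. ∎

## 4. Accuracy of the forecasts

The calculation in Example 1 extends to all systems under consideration, whether or not the estimate is minimum-phase.

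**Lemma 2.** *Under Assumption 1 there are $\kappa_0>0$ and a neighbourhood of $(A,B,C,\Omega)$ such that every $(\hat A,\hat B,\hat C,\hat\Omega)$ in this neighbourhood satisfies*

$$\mathcal L_T\ge\kappa_0\Big(\max_{j\le c}|\hat\lambda_j-1|+\|\hat k-k\|_2^2\Big).$$

We write $\mathcal L_T\gtrsim_Pa_T$ if $\lim_{\epsilon\downarrow0}\limsup_T\mathbb P(\mathcal L_T\le\epsilon a_T)=0$. The following is our main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

1. *If $f$ is bounded or $p=o(T^{2/3})$, then $\mathcal L_T\gtrsim_Pp^{-1}+(fT)^{-1/2}$. In particular, $\mathcal L_T\gtrsim_PT^{-1/2}$ for fixed $f$.*
2. *If $\beta>0$, then $\mathcal L_T\gtrsim_PT^{-2/3}$.*

The next theorem shows that neither exponent can be improved.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $p^2=o(fT)$ and $p^5=o(fT^3)$. Then the estimate is strictly minimum-phase with probability tending to one, and*

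$$\mathcal L_T=\Big\{\frac c{2p}+\beta\Big(\frac{sp}T\Big)^2\Big\}\big(1+o_P(1)\big).$$

For fixed $f$, the theorem applies to every $p=o(\sqrt T)$, so that the order $T^{-1/2}$ is approached arbitrarily closely. For $f=p$, it applies to every $p=o(T^{3/4})$. If $\beta>0$, the best such choice is

$$f=p\sim\Big(\frac c{4\beta s^2}\Big)^{1/3}T^{2/3},\qquad\text{for which}\qquad T^{2/3}\mathcal L_T\xrightarrow{P}3\Big(\frac{\beta c^2s^2}{16}\Big)^{1/3}. \tag{5}$$

If $\beta=0$, the choice $f=p\sim T^{0.7}$ gives $\mathcal L_T=o_P(T^{-2/3})$. Hence $\beta>0$ is necessary as well as sufficient for the bound $T^{-2/3}$. Both systems that serve as examples in Bauer (2025) have $n=c$, so this bound does not appear in them. One more moving average factor is enough to produce it.

**Example 2.** Let $y_t=(1-L)(1-\theta L)\varepsilon_t$ be scalar with $0<|\theta|<1$. Then $n=2$, $c=1$, $\underline A_2=\theta$ and $V=C_2^2/(1-\theta^2)$, so that $\beta=\theta^2(1-\theta^2)>0$. No horizons satisfying Assumption 2 give a loss of smaller order than $T^{-2/3}$. The undifferenced series $(1-\theta L)\varepsilon_t$ poses the same one-step forecasting problem. It is strictly minimum-phase, and CVA applied to it achieves $O_P(1/T)$. ∎

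## 5. Conclusions

Within the horizons of Bauer (2025), the excess forecast error of CVA is asymptotically $c/(2p)$, which is of larger order than $T^{-1/5}$. Enlarging $p$ alone cannot bring it below $T^{-1/2}$. Enlarging both horizons brings it to $T^{-2/3}$ and, if $\beta>0$, no further. In Example 2, over-differencing thus costs a factor of order at least $T^{1/3}$ under the best tuning. This supports the recommendation to avoid unnecessary differencing.

The bounds concern the algorithm of Section 2 and are not minimax bounds over all estimators. They are asymptotic, and we have not examined finite samples. Non-Gaussian noise, seasonal or repeated differencing, data-dependent horizons, the case $f>p$, and horizons of order $T/\log T$ or larger are not covered. The best rate for $\beta=0$ remains open.

## Appendix

### Sample moments

We identify a stationary linear process $a_t=\sum_ja^{(j)}\varepsilon_{t+j}$ with its value at a reference time $t$. Write

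$$(a,b)=\mathbb Ea_tb_t',\qquad\|a\|^2=\operatorname{tr}(a,a),\qquad|a|_1=\sum_j\|a^{(j)}\|,\qquad[a,b]=\langle a,b\rangle-(a,b).$$

If coefficients depend on the sample, they are held fixed in $(\cdot,\cdot)$ and $\|\cdot\|$. Operators act on vectors componentwise. A non-random sequence of elements is *bounded* if $\|a\|=O(1)$ and *regular* if $|a|_1=O(1)$.

Let $\mathcal W$ be spanned by the components of $\Pi^{-1/2}x_{t-2p}$ and of $\varepsilon_{t+j}$, $|j|\le2p$. These $O(p)$ elements are orthonormal and uniformly regular. Hence

$$|a|_1=O(\sqrt p\,\|a\|),\qquad a\in\mathcal W. \tag{6}$$

Define the symmetric random operator $\mathsf S$ on $\mathcal W$ by $(\mathsf Sa,b)=[a,b]$.

A *window operator of length $q$* is a non-random operator on $\mathcal W$ that differs from the orthogonal projection onto $q$ consecutive noise vectors by an operator of bounded rank and bounded norm.

**Lemma 3.** *Let $a\in\mathcal W$ be bounded, let $b\in\mathcal W$ be regular, and let $\mathsf M$ be a window operator of length $q$. Under Assumptions 1 and 2:*

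- *(a) $[a,b]=O(T^{-1/2})$ and $\|\mathsf Sa\|=O(\eta)$;*
- *(b) $(\mathsf Sa,\mathsf{MS}b)=(qs/T_*)(a,b)+O(\sqrt p/T)$;*
- *(c) $\|\mathsf{SMS}a\|=O(\eta^2)$;*
- *(d) $\|\mathsf S\|=o_P(1)$.*

*The bounds (a)–(c) hold in $L^2$.*

*Proof.* It suffices to take $a$ and $b$ scalar. The matrix that maps the noise to the $T_*$ sample values of $a$ has Frobenius norm $\sqrt{T_*}\|a\|$ and operator norm at most $|a|_1$. So $[a,b]$ is a centred Gaussian quadratic form whose symmetric kernel satisfies

$$\|Q_{ab}\|_F\le\|a\|\,|b|_1/\sqrt{T_*},\qquad\|Q_{ab}\|\le|a|_1|b|_1/T_* . \tag{7}$$

The $L^2$ and $L^4$ norms of this form are $O(\|Q_{ab}\|_F)$. This gives the first part of (a). Summing over the basis of $\mathcal W$ gives the second.

For (b), the part of $\mathsf M$ of bounded rank contributes boundedly many products $[a,g][h,b]$ with bounded $g,h$. By (6) and (7), each is $O(\eta T^{-1/2})=O(\sqrt p/T)$.

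It remains to treat $\sum_iX_iY_i$, where $X_i=[a,e_i]$, $Y_i=[b,e_i]$, and $e_i$ runs through the $qs$ noise components of the window. By the Gaussian fourth moment formula, the mean is $(qs/T_*)(a,b)$ plus a term bounded by

$$\frac1{T_*}\sum_{j\in\text{window}}\ \sum_l\|a^{(j+l)}\|\,\|b^{(j-l)}\|\le\frac{\sqrt q\,\|a\|\,|b|_1}{T_*}.$$

Here we used the inequalities of Cauchy–Schwarz and Young. In terms of the covariance matrices of $(X_i)$ and $(Y_i)$, the variance is

$$\operatorname{tr}(\Sigma_X\Sigma_Y)+\operatorname{tr}(\Sigma_{XY}^2)+\sum_{i,l}\operatorname{cum}(X_i,Y_i,X_l,Y_l).$$

Each trace is at most $\|\Sigma_Y\|\operatorname{tr}\Sigma_X=O(1/T)\,O(p/T)$ by (a). Each cumulant is a fixed linear combination of traces of products of the four kernels. Bounding the two $X$-kernels in Frobenius norm and the two $Y$-kernels in operator norm shows that it is $O(T^{-3})$. The variance is therefore $O(p/T^2)$, which proves (b).

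For (c), apply (b) with the adjoint of $\mathsf M$ and with $b$ running through the basis of $\mathcal W$. Summing squares gives $\mathbb E\|\mathsf{SMS}a\|^2=O(p^2/T^2)$.

For (d), part (a) disposes of the $n$ directions $x_{t-2p}$. Let $a$ be a unit vector in the remaining space. For an interval $\mathcal J$, let $q_{\mathcal J}(a)$ be $\sum_{t\in\mathbb Z}a_t^2$, computed with the noise set to zero outside $\mathcal J$. This is a block Toeplitz form, so

$$\big|q_{\mathcal J}(a)-|\mathcal J|\big|\le\sup_\omega\Big\|\sum_{|l|\le4p}(G_l-\mathbb EG_l)e^{il\omega}\Big\|,\qquad G_l=\sum_{t,\,t+l\in\mathcal J}\varepsilon_{t+l}\varepsilon_t' .$$

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that a centred Gaussian quadratic form with kernel $Q$ exceeds an absolute multiple of $\|Q\|_F\sqrt x+\|Q\|x$ in modulus with probability at most $2e^{-x}$. For fixed $\omega$, the entries above have kernels with $\|Q\|_F=O(\sqrt{|\mathcal J|p})$ and $\|Q\|=O(p)$. By Bernstein's inequality for trigonometric polynomials, a grid of $O(p)$ frequencies controls the supremum. It is thus $O_P(\sqrt{|\mathcal J|p\log p}+p\log p)$.

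Take for $\mathcal J$ the summation range enlarged by $2p$ on both sides. Let $\mathcal J_1$ and $\mathcal J_2$ be its first and last $4p$ points. Then

$$0\le q_{\mathcal J}(a)-T_*\langle a,a\rangle\le q_{\mathcal J_1}(a)+q_{\mathcal J_2}(a).$$

Hence $\|\mathsf S\|=O_P(\sqrt{p\log p/T})$. ∎

### Proof of Lemma 1

Let $\mathcal P$ and $\mathcal F$ be the spans of $Y_t^-$ and $Y_t^+$, with orthogonal projections $\mathsf P$ and $\mathsf F$. Put $\xi_t=\mathsf Px_t$ and $\delta_t=x_t-\xi_t$. Let $\mathsf P_0$ be the projection onto $\mathcal P_0=\mathcal P\ominus\operatorname{span}\xi_t$.

*Step 1: the population problem.* Running the inverse system from time $t$ shows that $\mathcal F$ has the basis

$$C\underline A^jx_t+\varepsilon_{t+j},\qquad0\le j<f. \tag{8}$$

It therefore contains $\phi_t=x_t+v_t$. The orthogonal complement of $\phi_t$ in $\mathcal F$ consists of those combinations of (8) in which $x_t$ cancels. These involve only $\varepsilon_t,\dots,\varepsilon_{t+f-1}$, so $\mathsf F$ is a window operator of length $f$. The same argument at time $t-p$ shows that $\mathsf P$ and $\mathsf P_0$ are window operators of length $p$. Moreover, $\mathcal P_0\perp\mathcal F$.

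Projecting $x_{t-p}$ on the basis of $\mathcal P$ analogous to (8), and using $x_t-\underline A^px_{t-p}\in\mathcal P$, gives

$$\delta_t=\Gamma\Big(\Pi^{-1}x_{t-p}-\sum_{j=0}^{p-1}(\underline A')^jC'\varepsilon_{t-p+j}\Big),\qquad\Gamma=\underline A^p(\Pi^{-1}+W_p)^{-1}. \tag{9}$$

By block inversion, $\Gamma=O(1/p)$ and $\Gamma J=J/p+O(p^{-2})$, while $(\underline A-I)\Gamma$ is exponentially small. Hence $\|\delta\|=O(p^{-1/2})$, the elements $\delta$ and $\xi$ are regular, and $(\delta,b)=O(1/p)$ for every regular $b$.

Let $g_t=\xi_{t+1}-\underline A\xi_t-By_t=\underline A\delta_t-\delta_{t+1}$. By (9), and up to $O(1/p)$ in norm, $pg_t$ equals $JC_1'\varepsilon_t$ plus a term whose coefficients decay geometrically with the distance from time $t-p$. Thus

$$\|g\|=O(1/p),\qquad(g,x)=o(1/p),\qquad(g,\varepsilon)=JC_1'/p+o(1/p). \tag{10}$$

Put $H=(\xi,\xi)(\phi,\phi)^{-1}$. Then $\mathsf P\phi=\xi$ and $\mathsf F\xi=H\phi$. The corresponding residuals are

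$$u=\phi-\xi=v+\delta\perp\mathcal P,\qquad\bar u=\xi-H\phi=(I-H)\phi-u\perp\mathcal F .$$

By (4) and $f\le p$, the elements $v$ and $u$ are regular, and $Dv$ and $Du$ are bounded. We have $(\xi,\xi)\to\Pi$, $I-H=(u,u)(\phi,\phi)^{-1}$ and $H^{-1}-I=(u,u)(\xi,\xi)^{-1}$. It follows that $D\bar u$ is bounded, as are the matrix $H_D=DHD^{-1}$ and its inverse. The $n$ nonzero eigenvalues of $\mathsf{PFP}$ are those of $H$ and stay away from zero.

*Step 2: the estimated state.* We work on the event $\|\mathsf S\|\le1/2$. The projection onto $\mathcal P$ in the sample inner product is

$$\hat{\mathsf P}=(I+\mathsf{PSP})^{-1}\mathsf P(I+\mathsf S).$$

For $a\perp\mathcal P$ it follows that

$$\|\hat{\mathsf P}a\|\le2\|\mathsf Sa\|,\qquad\|\hat{\mathsf P}a-\mathsf{PS}a\|\le2\|\mathsf{SPS}a\| . \tag{11}$$

The same formulas hold for $\hat{\mathsf F}$.

The state $\hat x$ spans the leading $n$-dimensional eigenspace of $\hat{\mathsf P}\hat{\mathsf F}\hat{\mathsf P}=\mathsf{PFP}+o_P(1)$. By the eigenvalue gap we can choose its basis such that

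$$\hat x=\xi+\nu,\qquad\langle\nu,\xi\rangle=0,\qquad\|\nu\|=o_P(1).$$

Write $\hat{\mathsf P}\hat{\mathsf F}\hat x=\hat H\hat x$ and $\Xi=D(\hat H-H)$. Inserting $\hat{\mathsf F}\xi=H\phi+\hat{\mathsf F}\bar u$ and $\hat{\mathsf P}\phi=\xi+\hat{\mathsf P}u$ gives the exact identity

$$\Xi\hat x+H_DD\nu=H_D\hat{\mathsf P}Du+\hat{\mathsf P}\hat{\mathsf F}D\bar u+\hat{\mathsf P}\hat{\mathsf F}D\nu . \tag{12}$$

The normalization gives $(D\nu,\xi)=-(D\nu,\mathsf S\xi)$. Hence $\|D\nu-\mathsf P_0D\nu\|=O_P(\eta)\|D\nu\|$, and so $\|\hat{\mathsf F}D\nu\|=o_P(1)\|D\nu\|$. By (11), the right side of (12) is $O_P(\eta)+o_P(1)\|D\nu\|$. Taking the sample inner product with $\xi$ gives the same bound for $\Xi$. Then (12) yields

$$\|D\nu\|=O_P(\eta),\qquad\Xi=O_P(\eta).$$

Next let $\rho=D\nu-\mathsf P_0\mathsf SDu$ and apply $\mathsf P_0$ to (12). The left side becomes $H_DD\nu+O_P(\eta^2)$. We treat the three terms on the right using (11) and Lemma 3(c).

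- The first is $H_D\mathsf P_0\mathsf SDu+O_P(\eta^2)$.
- In the second, $\hat{\mathsf F}D\bar u=\mathsf{FS}D\bar u+O_P(\eta^2)$ and $\mathsf P_0\hat{\mathsf P}\mathsf F=\mathsf P_0\hat{\mathsf P}(I-\mathsf P)\mathsf F$. Since $\mathsf{PF}$ has rank $n$, the operator $(I-\mathsf P)\mathsf F$ is a window operator. So the term is $O_P(\eta^2)$.
- In the third, $\hat{\mathsf F}\mathsf P_0\mathsf SDu=O_P(\eta^2)$ because $\mathcal P_0\perp\mathcal F$, and $\|\mathsf P_0\hat{\mathsf P}\hat{\mathsf F}\|=o_P(1)$. So the term is $O_P(\eta^2)+o_P(1)\|\rho\|$.

Consequently $\|\rho\|=O_P(\eta^2)$, and in norm

$$D\nu=\mathsf P_0\mathsf SDu+O_P(\eta^2),\qquad\hat{\mathsf F}D\nu=O_P(\eta^2),\qquad\mathsf S\nu=O_P(\eta^2). \tag{13}$$

*Step 3: moments of $\nu$.* We claim that, whenever $w$ and $\mathsf Pw$ are regular,

$$\langle D\nu,w\rangle=[Du,\mathsf P_0w]+\alpha(Du,w)+O_P(r). \tag{14}$$

By linearity there are three cases. For $w\in\operatorname{span}\xi$ all terms vanish. For $w\perp\mathcal P$, (13) gives $\langle D\nu,w\rangle=(\mathsf P_0\mathsf SDu,\mathsf Sw)+O_P(\eta^3)$, and Lemma 3(b) applies with $ps/T_*=\alpha+O(\eta^4)$. For $w\in\mathcal P_0$, the sample inner product of (12) with $w$ gives

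$$H_D\langle D\nu-Du,w\rangle=(\hat{\mathsf F}D\bar u,\mathsf Sw)+\langle\hat{\mathsf F}D\nu,\hat{\mathsf F}w\rangle-\Xi\langle\hat x,w\rangle .$$

The first term on the right is $O_P(r)$ by (11) and Lemma 3(b), because $(\bar u,w)=0$. This is why no bias of order $f/T$ occurs. The second is $O_P(\eta^3)$ by (11) and (13). The third is $O_P(r)$, since

$$\langle\hat x,w\rangle=[\xi,w]+[u,w]+O_P(\eta^2)=O_P(T^{-1/2}+\eta^2).$$

This proves (14).

We also need

$$\langle D\nu_{t+j},\nu_t\rangle=\alpha(Du_{t+j},u_t)+O_P(r),\qquad j=0,1. \tag{15}$$

With $\mathsf U$ the forward shift, (13) shows that the left side is $(\mathsf U^j\mathsf P_0\mathsf SDu,\mathsf P_0\mathsf Su)+O_P(\eta^3)$. For $j=0$, Lemma 3(b) applies. For $j=1$, note that shifting two bounded arguments changes $[a,b]$ by $O(1/T)$ in $L^2$. Expanding in an orthonormal basis of $\mathcal P_0$ therefore gives

$$\mathsf U\mathsf P_0\mathsf SDu=\mathsf P_1\mathsf S\mathsf UDu+O_P(\sqrt p/T),$$

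where $\mathsf P_1$ projects onto $\mathsf U\mathcal P_0$. As $\mathsf P_1\mathsf P_0$ is a window operator of length $p-1$, Lemma 3(b) applies again.

*Step 4: the regressions.* Let $\tilde\varepsilon_t=y_t-C\hat x_t=(\varepsilon_t+C\delta_t)-C\nu_t$. We use (14) for $\xi_t$, for $\varepsilon_t+C\delta_t$, and for their first lags. The first element lies in $\mathcal P$ and the second is orthogonal to it. By (9) with $p$ and $p-1$, both lagged elements are within $O(p^{-1/2})$ of $\mathcal P$, so their projections are regular by (6).

Three simplifications are valid up to $\simeq$.

- At any given time, the value of $D\nu$ is $O_P(\eta\sqrt p)$. Hence $\langle\nu_{t+1},w_t\rangle\simeq\langle\nu_t,w_{t-1}\rangle$.
- In $[u,\mathsf P_0w]$ we may replace $u$ by $v$. For the lagged elements we may replace $\mathsf P_0w$ by $w^\circ-(w^\circ,x_t)\Pi^{-1}x_t$, where $w^\circ$ is $x_{t-1}$ or $\varepsilon_{t-1}$. Each change is $O(p^{-1/2})$ in norm and costs $O_P((pT)^{-1/2})=o_P(1/p)$.
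- In the terms multiplied by $\alpha$ we may drop $\delta$, at a cost of $O(\alpha/p)$.

Since $(v_t,\varepsilon_t)=R_0C'$, equations (14) and (15) now give

$$\begin{aligned}\langle\nu_t,\hat x_t\rangle&\simeq\alpha R_0,&\langle\nu_{t+1},\hat x_t\rangle&\simeq\langle v_{t+1},x_t\rangle-XA\Pi+\alpha R_1,\\ \langle\nu_t,\tilde\varepsilon_t\rangle&\simeq0,&\langle\nu_{t+1},\tilde\varepsilon_t\rangle&\simeq\langle v_{t+1},\varepsilon_t\rangle-XB-\alpha R_1C'.\end{aligned}\tag{16}$$

Let $(\Theta_1,\Theta_2)$ be the coefficients in the regression of

$$\hat x_{t+1}-\underline A\hat x_t-By_t=g_t+\nu_{t+1}-\underline A\nu_t \tag{17}$$

on $(\hat x_t,\tilde\varepsilon_t)$. Then $\hat B=B+\Theta_2$ and $\hat{\underline A}=\underline A+\Theta_1-\Theta_2C$.

The sample second moment matrix of the regressors is $\operatorname{diag}(\Pi,I_s)+O_P(\eta+p^{-1/2})$. By Lemma 3(a), the sample moments on the right of (16) are $D^{-1}O_P(T^{-1/2})$, and the terms in $\alpha$ are $D^{-1}O(\eta^2)$. The second moment matrix may therefore be replaced by its limit, up to $\simeq$. By (10), $g_t$ contributes $(0,JC_1'/p)+o_P(1/p)$. This proves the formulas for $\Theta_1$ and $\Theta_2$.

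Finally, $\langle\tilde\varepsilon,\hat x\rangle=[\varepsilon+C\delta,\xi]+\langle\tilde\varepsilon,\nu\rangle$. This gives the bound for $\hat C$, and then $\hat\Omega\to I_s$ in probability. ∎

### Proof of Theorem 1

Partition $\hat{\underline A}$ into blocks $\hat{\underline A}_{ij}$. The spectra of $I_c$ and $\underline A_2$ are disjoint. By the implicit function theorem, with probability tending to one there are $X_1=O(\|\hat{\underline A}_{12}\|)$ and $X_2=O(\|\hat{\underline A}_{21}\|)$ such that

$$N\hat{\underline A}N^{-1}=\operatorname{diag}(\hat M_1,\hat M_2),\qquad N=\begin{pmatrix}I&X_1\\X_2&I\end{pmatrix},\qquad\hat M_1=\hat{\underline A}_{11}+X_1\hat{\underline A}_{21}. \tag{18}$$

Lemma 1 and (4) give

$$\hat{\underline A}_{12}=O_P\Big(\frac1p+\frac1{\sqrt{fT}}+\frac{\eta^2}f+\frac r{\sqrt f}\Big),\qquad\hat{\underline A}_{21}=O_P\Big(\eta+\frac1p\Big).$$

Hence $X_1\hat{\underline A}_{21}=O_P(r/\sqrt f)+o_P(1/p)$. Reading off $\hat{\underline A}_{11}$ from Lemma 1 yields

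$$\hat M_1=\Big(1-\frac1p\Big)I_c+\frac{sp}{fT}\Lambda_f+\frac{Z_T}{\sqrt{fT}}+O_P\Big(\frac r{\sqrt f}\Big)+o_P\Big(\frac1p\Big), \tag{19}$$

where

$$Z_T=\sqrt{fT}\,\langle J'v_{t+1},\psi_t\rangle,\qquad\psi_t=J'\Pi^{-1}(x_t-x_{t+1})-C_1'\varepsilon_t .$$

So far only Assumptions 1 and 2 were used. If $p=o(T^{2/3})$, then $r=o(T^{-1/2})$, which gives the stated remainder.

The entries of $Z_T$ are centred Gaussian quadratic forms. By (7), their kernels have operator norm $O(\sqrt{f/T})\to0$. Diagonalization and Lindeberg's theorem show that $Z_T$ is asymptotically normal as soon as its covariances converge. To compute them, let $\hat\gamma_l=\langle\varepsilon_{t+l},\varepsilon_t\rangle$. The entries of $\sqrt{T_*}\hat\gamma_l$, $l\ge1$, are orthonormal in $L^2$.

If $f\to\infty$, then by (4), in norm,

$$J'v_{t+1}=\frac1f\sum_{l=1}^fC_1'\varepsilon_{t+l}+O(1/f),\qquad J'(v_{t+1}-v_t)=O(1/f).$$

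Summation by parts removes the term $x_t-x_{t+1}$, so that

$$Z_T=-\sqrt{T/f}\,\sum_{l=1}^fC_1'\hat\gamma_lC_1+o_P(1).$$

The limit has independent standard normal entries.

If $f$ is constant, write $J'v_{t+1}=\sum_{i=1}^fa_i\varepsilon_{t+i}$ and $\psi_t=\sum_{j\ge0}b_j\varepsilon_{t-j}$. The $b_j$ decay geometrically. Hence $Z_T=\sqrt{fT}\sum_{i,j}a_i\hat\gamma_{i+j}b_j'+o(1)$ in $L^2$, and the covariances converge. Moreover,

$$\operatorname{Var}(\operatorname{tr}Z)=f\sum_{l\ge1}\|\Upsilon_l\|_F^2,\qquad\Upsilon_l=\sum_{i+j=l}b_j'a_i .$$

We have $\sum_jb_j=-C_1'$ and $\sum_ia_iC_1=J'W_f^{-1}W_fJ=I_c$. Therefore

$$\sum_{l\ge1}\operatorname{tr}\Upsilon_l=-c\ne0, \tag{20}$$

and the variance is positive. ∎

### Proof of Lemma 2

We may assume $\mathcal L_T<\infty$. Then the rational function $G=\hat k_+^{-1}k-I$ has no pole in the closed unit disc, and Cauchy–Schwarz gives

$$\|G(z)\|_F^2\le\mathcal L_T/(1-|z|^2),\qquad|z|<1. \tag{21}$$

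Recall that $\det\hat k(z)=\det(I-z\hat{\underline A})/\det(I-z\hat A)$. By uniqueness of the scalar spectral factor, $\det\hat k_+$ is obtained by replacing each $\hat\lambda_j$ outside the unit circle by its reflection in the circle. Denote the resulting $c$ points by $\mu_j$. Put $d=\max_j|\hat\lambda_j-1|$ and $h=\max_j|\mu_j-1|$. In a small neighbourhood, $h\ge d/2$.

If $h>0$, then at $z=1/(1+h)$,

$$\det(I+G(z))=\chi\prod_{j=1}^c\frac h{1+h-\mu_j}.$$

Here $\chi$ collects the remaining factors and is as close to one as we wish in a small neighbourhood. Since $\operatorname{Re}\mu_j\le1$, we have $|1+h-\mu_j|^2\ge h^2+|1-\mu_j|^2$. So the product has modulus at most $2^{-1/2}$, and $\|G(z)\|_F$ is bounded below by a positive constant. Now (21) gives $d=O(\mathcal L_T)$.

The function $\mathcal I=\hat\Omega_+^{-1/2}\hat k_+^{-1}\hat k\,\hat\Omega^{1/2}$ is holomorphic in the disc and unitary on the circle. Hence $\mathcal I(0)$ is a contraction, and

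$$|\det\mathcal I(0)|=\prod_{|\hat\lambda_j|>1}|\hat\lambda_j|^{-1}\ge1-cd .$$

All singular values of $\mathcal I(0)$ are thus at least $1-cd$. This gives $\|\mathcal I-\mathcal I(0)\|_2^2=s-\|\mathcal I(0)\|_F^2=O(d)$.

From $\hat k_+^{-1}\hat k=\hat\Omega^{1/2}\mathcal I(0)^{-1}\mathcal I\,\hat\Omega^{-1/2}$ we obtain that $\|\hat k_+^{-1}\hat k-I\|_2^2=O(d)$ and that $\hat k_+$ is uniformly bounded on the circle. The identity

$$\hat k-k=\hat k_+\big(\hat k_+^{-1}\hat k-I-G\big)$$

now gives $\|\hat k-k\|_2^2=O(d+\mathcal L_T)=O(\mathcal L_T)$. ∎

### Proof of Theorem 2

By Lemma 1, Lemma 2 applies with probability tending to one. It suffices to prove each bound along a further subsequence of an arbitrary subsequence. In particular, we may assume that $f$ is constant or tends to infinity. Put $\Sigma_T=\sum_{j\le c}(\hat\lambda_j-1)$, so that $\mathcal L_T\ge\kappa_0|\Sigma_T|/c$.

*Part 1 for $p=o(T^{2/3})$.* If $p/\sqrt{fT}\to0$, Theorem 1 gives $p\Sigma_T\to-c$ in probability. If $p/\sqrt{fT}$ stays away from zero, then $\sqrt{fT}\,\Sigma_T$ equals a non-random number plus $\operatorname{tr}Z_T+o_P(1)$, and $\operatorname{tr}Z$ has a bounded density. In both cases $|\Sigma_T|\gtrsim_Pp^{-1}+(fT)^{-1/2}$.

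*Part 1 for constant $f$.* Only the case $\liminf p/T^{2/3}>0$ remains, and we must show that $|\Sigma_T|\gtrsim_PT^{-1/2}$. The remainder in (19) is now too large for this purpose. We use instead a local perturbation argument in the spirit of Hájek (1970).

The statistic $\Sigma_T$ is a function $\Psi_p(\mathsf S)$ of the form $[\cdot,\cdot]$ restricted to $\mathcal P+\mathcal F$. It is computed by products, inversions and spectral projections. By Steps 1 and 2 in the proof of Lemma 1 and by (10), the inverses are bounded and the spectral gaps are bounded below at $\mathsf S=0$, uniformly in large $p$. Hence $\Psi_p$ extends to a bounded holomorphic function on an operator norm ball, with radius and bound independent of $p$. Cauchy's estimates give

$$\Psi_p(\mathsf S+\mathsf S_1)-\Psi_p(\mathsf S)=\Psi_p'(0)\mathsf S_1+O\big((\|\mathsf S\|+\|\mathsf S_1\|)\|\mathsf S_1\|\big). \tag{22}$$

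By (20), we can fix $l\ge1$ with $\operatorname{tr}\Upsilon_l\ne0$. Define $\mathsf E$ by $(\mathsf Ea,b)=(a_{t-l},b_t)+(a_t,b_{t-l})$. This form is shift-invariant, and $\|\mathsf E\|\le2$.

To find $\Psi_p'(0)\mathsf E$, set $\mathsf S=\vartheta\mathsf E$ with $\vartheta\to0$. Step 2 then holds with $|\vartheta|$ in place of $\eta$, so that $\nu=\vartheta\mathsf P_0\mathsf Eu+O(\vartheta^2)$. Thus $\langle\nu,w\rangle$ has the derivative $(\mathsf Eu,\mathsf P_0w)$ at $\vartheta=0$, and $\langle\nu_{t+j},\nu_t\rangle$ has derivative zero. In the regression of (17), the contribution of $g_t$ has a derivative of order $1/p$.

The replacements of Step 4 now show that the derivative of $\hat{\underline A}$ is bounded and has the upper left block $(\mathsf EJ'v_{t+1},\psi_t)+o(1)$ as $p\to\infty$. At $\vartheta=0$, the spectral projection of $\hat{\underline A}$ for the eigenvalues near one tends to $JJ'$. Hence

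$$\Psi_p'(0)\mathsf E\to\operatorname{tr}(\mathsf EJ'v_{t+1},\psi_t)=\operatorname{tr}\Upsilon_l .$$

For fixed $\vartheta$, let $\Sigma_T^\vartheta$ be the statistic computed from $y_t+\vartheta T^{-1/2}y_{t-l}$, $t=1,\dots,T$. By Lemma 3(d), this changes the sample form on $\mathcal P+\mathcal F$ by $\vartheta T^{-1/2}(\mathsf E+o_P(1))$. So (22) gives

$$\sqrt T\,\Sigma_T^\vartheta=\sqrt T\,\Sigma_T+\vartheta\operatorname{tr}\Upsilon_l+o_P(1). \tag{23}$$

The spectral density of the new data lies between $(1\pm|\vartheta|T^{-1/2})^2$ times the old one. The same therefore holds for the $sT\times sT$ covariance matrices. The Kullback–Leibler divergence of the two samples is thus $O(\vartheta^2)$. By Pinsker's inequality, their total variation distance is at most $\kappa_1|\vartheta|$ for a constant $\kappa_1$.

Suppose now that $\mathbb P(\sqrt T|\Sigma_T|\le\epsilon_T)\ge2\pi_0>0$ along a subsequence, with $\epsilon_T\to0$. For $|\vartheta|\le\pi_0/\kappa_1$, the corresponding event for $\Sigma_T^\vartheta$ has probability at least $\pi_0$. By (23), $\sqrt T\Sigma_T$ then lies in any given neighbourhood of $-\vartheta\operatorname{tr}\Upsilon_l$ with probability at least $\pi_0-o(1)$. Choosing more than $1/\pi_0$ values of $\vartheta$ and disjoint neighbourhoods gives a contradiction. This proves part 1.

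*Part 2.* If $f$ is constant or $p=o(T^{2/3})$, the claim follows from part 1. So let $f\to\infty$ and $\liminf p/T^{2/3}>0$. Then $p^{-1}+T^{-1/2}+r=o(\alpha)$. Since $\hat A=A+\Theta_1+\hat B(\hat C-C)$, Lemma 1 and (4) give

$$\hat A=A+o_P(\alpha),\qquad\hat C=C+o_P(\alpha),\qquad\hat B=B-\alpha(0,\bar B')'+o_P(\alpha).$$

As $\beta>0$, we have $\bar B\ne0$. Observability provides $j<n$ with $CA^j(0,\bar B')'\ne0$. The error in the impulse response coefficient $\hat C\hat A^j\hat B$ is therefore of exact order $\alpha$. Lemma 2 yields $\mathcal L_T\gtrsim_P\alpha^2$, and $\liminf\alpha^2T^{2/3}>0$. ∎

### Proof of Theorem 3

The conditions imply that $(fT)^{-1/2}$, $\alpha/f$ and $r/\sqrt f$ are all $o(1/p)$. So (18) and (19) give

$$\hat M_1=(1-1/p)I_c+o_P(1/p),\qquad\hat M_2=\underline A_2+o_P(1),$$

with $X_1=O_P(1/p)$ and $X_2=o_P(1)$. In particular, $\hat{\underline A}$ is stable with probability tending to one.

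Put $\sigma=\alpha+p^{-1/2}$. Lemma 1 and (4) give $\hat C-C=o_P(\sigma)$ and

$$N(\Theta_1,\Theta_2)=\begin{pmatrix}0&C_1'/p\\0&-\alpha\bar B\end{pmatrix}+\begin{pmatrix}o_P(1/p)\\o_P(\sigma)\end{pmatrix}.$$

Along subsequences with $f\to\infty$, the second row follows from (4). Along subsequences with bounded $f$, it holds because $\alpha=o(1/p)$.

Run the estimated inverse system on an independent copy of the process, and let $\zeta_t$ be its state minus $x_t$. Then

$$\zeta_{t+1}=\hat{\underline A}\zeta_t+\Theta_1x_t+\Theta_2\varepsilon_t,\qquad\mathcal L_T=\|\hat C\zeta_t+(\hat C-C)x_t\|^2 .$$

For some $\epsilon_T=o_P(1)$ we have

$$\|\hat M_1^j-(1-1/p)^jI_c\|\le e^{-j/p}\big(e^{j\epsilon_T/p}-1\big),$$

and the squares of these bounds sum to $o_P(p)$. The process $(x_t,\varepsilon_t)$ has a bounded spectral density, and $\hat CN^{-1}=C+o_P(1)$. Solving the recursion for $N\zeta_t$ therefore shows that, up to $o_P(\sigma)$ in norm, $\hat C\zeta_t+(\hat C-C)x_t$ equals

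$$\frac1p\sum_{j\ge0}\Big(1-\frac1p\Big)^jC_1C_1'\varepsilon_{t-1-j}\;-\;\alpha\sum_{j\ge0}C_2\underline A_2^j\bar B\,\varepsilon_{t-1-j}.$$

The two terms have squared norms $c/(2p-1)$ and $\alpha^2\beta$, and their inner product is $O(\alpha/p)$. Hence

$$\mathcal L_T=\frac c{2p}+\beta\alpha^2+o_P\Big(\frac1p+\alpha^2\Big).$$

This is the assertion if $\beta>0$.

If $\beta=0$, then $\bar B=0$, and it suffices to show that the argument works with $\sigma=p^{-1/2}$. The conditions and $f\le p$ imply $p=o(T^{3/4})$, and so $T^{-1/2}+r=o(p^{-1/2})$. The limits in (4) are reached with error $O(1/f)$. Hence the terms of Lemma 1 that carry the factor $\alpha$ are $O(\alpha/f)=o(1/p)$. Thus $\hat C-C$ and the second block row of $N(\Theta_1,\Theta_2)$ are $o_P(p^{-1/2})$, as required. ∎
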